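# Starting points that give the Twin gradient method the Chebyshev rate on quadratics with closely spaced eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Twin gradient method of De Magistris, Hochstenbach and Toraldo advances two gradient sequences with the stepsizes that minimize their distance. On quadratics with condition number $\kappa$, its known rates have the form $1-\Theta(1/\kappa)$. We determine how far the starting points can improve the average rate over $K$ iterations, for Hessians whose eigenvalue gaps are at most $1/(4K^2)$ of the spectral width. For fixed $\kappa$ and large even $K$, we construct two starting points of norm $e^{O(\sqrt K)}$ that depend on the Hessian but not on the right-hand side. From these points, both sequences of the undamped method approach any minimizer in the unit ball at an average rate arbitrarily close to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The cosine between the gradients remains $O(1/K)$. No starting points and no damping give a better worst-case rate. In contrast, for large $\kappa$, steepest descent has worst-case rate $1-O(1/\kappa)$ from every starting point of the same size.

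## 1 Introduction

We study gradient methods for the problem
$$
\min_{x\in\mathbb R^n} f(x)=\tfrac12\,x^\top Ax-b^\top x, \tag{1}
$$
where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and $\kappa=\lambda_n/\lambda_1>1$. The minimizer is $x^*=A^{-1}b$. Two rates serve as benchmarks:
$$
r=\frac{\kappa-1}{\kappa+1},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

The first belongs to steepest descent. Akaike [1] and Forsythe [5] showed that this method settles into a zig-zag. Pronzato, Wynn and Zhigljavsky [7] extended their analysis to a family of exact line searches. For a spectrum that fills its interval, they found that typical starting points differ by at most a factor of two in the asymptotic number of iterations.

The second is the Chebyshev rate, which Young [14] attained with prescribed stepsizes. It is also approached when the inverse stepsizes follow the arcsine law. This was shown by Pronzato and Zhigljavsky [8], used with symmetric pairs of steps in [15], and extended beyond quadratics by Altschuler and Parrilo [2]. Another way to leave the zig-zag is to relax the exact step [3, 9]. All these approaches change the stepsize rule.

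De Magistris, Hochstenbach and Toraldo [4], building on the mutual-step method of [12], proposed the Twin gradient method. It runs two sequences $x_k,z_k$ and chooses both stepsizes to minimize the next distance. Let $d_k=x_k-z_k$, and let $\gamma_k$ be the cosine between the two gradients. They prove that $\|d_{k+1}\|\le r\|d_k\|$, and that the errors are $O(r^{k/2})$ if $\|d_k\|/(1-|\gamma_k|)$ stays bounded [4, Props. 3.7, 3.8]. They start from orthogonal gradients and leave open which other initializations are good [4, Sec. 6].

We determine the best average rate that an initialization can guarantee. Fix $\kappa$, take a large even horizon $K$, and assume that the eigenvalue gaps are at most $(\lambda_n-\lambda_1)/(4K^2)$. Our main result, Theorem 5.2, gives one pair of starting points from which both undamped sequences have average rate arbitrarily close to $q$, for every $b$ with $\|x^*\|\le1$. The pair has norm $e^{O(\sqrt K)}$ and is built from a number of eigenvectors independent of $K$ and $n$. It is an existence result and not a practical initialization rule.

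Three lower bounds accompany it.

- Under the same gap assumption, no starting pair and no damping improve on $q$ in the worst case over $b$ (Corollary 3.2).
- Under that assumption and for large $\kappa$, a single sequence with exact minimization of $f$ or of the error has worst-case rate $1-O(1/\kappa)$ from every point of norm $e^{o(K)}$ (Proposition 3.3). The gain therefore comes from the coupling.
- For equally spaced eigenvalues, large $\kappa$ and high dimension, the Twin method takes only short steps from distant independent Gaussian points, with high probability (Proposition 3.4).

In our construction both sequences zig-zag, in opposite phase. A slightly obtuse angle between the gradients slowly lengthens the long step of each zig-zag and shortens the short one. Small components near $\lambda_1$ regulate this drift so that the inverse stepsizes approximate the arcsine law.

Section 2 fixes notation, and Section 3 proves the lower bounds. Section 4 describes the stepsizes that we need and those that the method produces. Section 5 selects the starting points, and Section 6 concludes.

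## 2 The Twin method

With $g_k=\nabla f(x_k)$ and $h_k=\nabla f(z_k)$, the undamped method is
$$
x_{k+1}=x_k-t_kg_k,\qquad z_{k+1}=z_k-s_kh_k,\qquad
(t_k,s_k)=\operatorname*{arg\,min}_{t,s\ge0}\|d_k-tg_k+sh_k\|. \tag{2}
$$
The directions are normalized in [4], which does not affect the iterates. Damping multiplies the stepsizes by factors in $(0,1]$. If $g_k$ and $h_k$ are linearly independent, any positive solution of the linear system
$$
g_k^\top d_{k+1}=0,\qquad h_k^\top d_{k+1}=0 \tag{3}
$$
is the Twin step. Scaling $f$ by a positive constant leaves the iterates unchanged.

Put $P_k(\lambda)=\prod_{i<k}(1-t_i\lambda)$ and $Q_k(\lambda)=\prod_{i<k}(1-s_i\lambda)$, so that
$$
x_k-x^*=P_k(A)(x_0-x^*),\qquad z_k-x^*=Q_k(A)(z_0-x^*).
$$
We write $\|p\|_\infty$ for the maximum of $|p|$ on $[\lambda_1,\lambda_n]$. We use three classical facts about a polynomial $p$ of degree $k$ [10].

- On an interval of length $w$, $\max|p'|\le2k^2w^{-1}\max|p|$ (Markov's inequality).
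- If $p$ is monic, then $\max|p|\ge(w/4)^k$ on that interval.
- If $p(0)=1$, then $\|p\|_\infty\ge q^k$.

The horizon $K$ and the spectrum will be related as follows.

**Assumption 1.** For all $i<n$, $\lambda_{i+1}-\lambda_i\le(\lambda_n-\lambda_1)/(4K^2)$.

For large $n$, this holds for the linear and logarithmic spectra used in [4].

Let $\langle u,v\rangle_A=u^\top Av$, and for $v\ne0$ define
$$
\mu(v)=\frac{\langle Av,v\rangle_A}{\|v\|_A^2},\qquad D(v)=\frac{\|(A-\mu(v)I)v\|_A^2}{\|v\|_A^2}.
$$
The stepsize $1/\mu(v)$ minimizes $\|(I-tA)v\|$, and we call it the *minimal error step*. The variance $D$ does not decrease under this step [1], [7, Sec. 2.4]. We need a version for inexact steps.

**Lemma 2.1.** *Let $\lambda_n=1$. Then $D(v)\le\mu(v)\le1$. If $v'=(I-tA)v\ne0$, then*
$$
D(v')\ge D(v)-4\,|t-1/\mu(v)|.
$$

*Proof.* Take $\|v\|_A=1$, and abbreviate $\mu=\mu(v)$, $D=D(v)$ and $\eta=t-1/\mu$. We have $D=\|Av\|_A^2-\mu^2\le\mu-\mu^2$. We may assume $4|\eta|<D$, so that $D>0$ and $t\ge1/2$.

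The vector $u=(A-\mu I)v/\sqrt D$ has unit $A$-norm and is $A$-orthogonal to $v$. Hence, for every $\theta$,
$$
\|(A-\theta I)u\|_A\ge\langle(A-\theta I)u,v\rangle_A=\sqrt D .
$$
The vector $v'$ is a multiple of $u+av$, where $a=\eta\mu/(t\sqrt D)$. After normalization, $u+av$ is within $A$-distance $|a|$ of $u$. Taking $\theta=\mu(v')$ and using $\|A-\theta I\|\le1$ gives
$$
\sqrt{D(v')}\ge\sqrt D-2|\eta|/\sqrt D>0 .
$$
Squaring proves the claim. ∎

The next identity shows that exact orthogonality prevents the mutual distance from accelerating.

**Proposition 2.2.** *If $t_k,s_k>0$ in (2), then*
$$
d_{k+2}^\top d_k=\|d_{k+1}\|^2-(t_k-s_k)(t_{k+1}-s_{k+1})\,g_k^\top h_k .
$$
*Suppose also that these four stepsizes are at most $1/\lambda_1$, that $|\gamma_k|\le1/2$, and that $d_{k+1}\neq0$. Then $\rho_k=\|d_{k+1}\|/\|d_k\|$ satisfies $\rho_{k+1}^2\ge\rho_k^2-2\kappa^2|\gamma_k|$.*

*Proof.* Use (3), $d_k=d_{k+1}+t_kg_k-s_kh_k$ and $Ad_k=g_k-h_k$. They give $d_{k+1}^\top d_k=\|d_{k+1}\|^2$ and
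$$
g_{k+1}^\top d_k=g_k^\top d_k-t_kg_k^\top(g_k-h_k)=(t_k-s_k)g_k^\top h_k .
$$
The same value results for $h_{k+1}^\top d_k$, which proves the identity.

If $|\gamma_k|\le1/2$, then $\|g_k\|\|h_k\|\le\|g_k-h_k\|^2\le\lambda_n^2\|d_k\|^2$. The Cauchy–Schwarz inequality now gives $\rho_k\rho_{k+1}\ge\rho_k^2-\kappa^2|\gamma_k|$. Finally, $\rho_{k+1}^2\ge2\rho_k\rho_{k+1}-\rho_k^2$. ∎

With such stepsizes, improving the contraction factor by a fixed amount in $K$ iterations requires a cosine of order at least $1/K$. Our construction needs no more than this order.

## 3 Lower bounds

Throughout this section we scale $f$ so that $\lambda_n=1$.

### 3.1 Arbitrary starting points

We adapt the classical Chebyshev argument to two prescribed starting points.

**Lemma 3.1.** *Under Assumption 1, for any $x_0,z_0$ there is an $x^*$ with $\|x^*\|\le1$ such that every polynomial $p$ of degree at most $K$ satisfies*
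$$
\min\{\|p(A)(x_0-x^*)\|,\ \|p(A)(z_0-x^*)\|\}\ge\frac{\|p\|_\infty}{8K}.
$$

*Proof.* Divide $[\lambda_1,\lambda_n]$ into $4K^2$ equal closed intervals, and select an eigenvalue in each. By Markov's inequality, $|p|\ge\|p\|_\infty/2$ at some selected eigenvalue.

Work in an orthonormal eigenbasis. For each selected index, choose the coordinate of $x^*$ in $\{0,\pm1/(2K)\}$ at distance at least $1/(4K)$ from those of $x_0$ and $z_0$. This is possible because each of the two excludes at most one value. Set the other coordinates to zero. ∎

**Corollary 3.2.** *Under Assumption 1, for any $x_0,z_0$ there is a right-hand side with $\|x^*\|\le1$ for which both errors after $K$ iterations are at least $q^K/(8K)$, whatever damping is used.*

*Proof.* Apply Lemma 3.1 to $P_K$ and $Q_K$. ∎

For a single sequence with exact line search, a much stronger bound holds.

**Proposition 3.3.** *Let Assumption 1 hold and let $\kappa>512$. Given $x_0$, put $k_0=\lceil\log_2(8K\kappa(1+\|x_0\|))\rceil$. There is an $x^*$ with $\|x^*\|\le1$ for which steepest descent and the minimal error iteration both satisfy*
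$$
\|x_K-x^*\|\ge\frac{(4\kappa)^{-k_0}}{8K}\Big(1-\frac{512}\kappa\Big)^K .
$$

*Proof.* Take $x^*$ from Lemma 3.1. Put $v_k=x_k-x^*$ for the minimal error iteration, and $v_k=A^{1/2}(x_k-x^*)$ for steepest descent. In both cases $v_k\ne0$ for $k\le K$, $t_k=1/\mu(v_k)\ge1$, and $D(v_k)$ is nondecreasing.

For the monic polynomial $\pi_k(\lambda)=\prod_{i<k}(\lambda-1/t_i)$ we obtain
$$
\frac{8^{-k}}{8K\kappa}\le\|\pi_k(A)v_0\|_A=\|v_0\|_A\prod_{i<k}\sqrt{D(v_i)}\le(1+\|x_0\|)\,D(v_k)^{k/2}.
$$
For $k\ge k_0$ this gives $D(v_k)\ge1/256$, and so $t_k\le256$ by Lemma 2.1.

The product of the first $\min\{k_0,K\}$ factors of $P_K$ has leading coefficient at least one in modulus. Its modulus is therefore at least $(4\kappa)^{-k_0}$ somewhere in $[1/\kappa,2/\kappa]$. Every later factor is at least $1-512/\kappa$ on this interval. Lemma 3.1 completes the proof. ∎

If $\|x_0\|\le e^{o(K)}$, then $k_0=o(K)$, and the $K$th root of this bound tends to $1-512/\kappa$.

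### 3.2 Random starting points

From independent random points, the two sequences interact too weakly to change this behaviour.

**Proposition 3.4.** *There is an absolute constant $C$ with the following property. Let the eigenvalues be equally spaced, $\kappa\ge C$ and $\|x^*\|\le1$. Draw $x_0,z_0$ independently from $\mathcal N(0,M^2I)$. With probability at least*
$$
1-M^{-1}-CK^5\kappa^3e^{CK/\kappa}/n,
$$
*the first $K$ iterations of (2) have $t_k,s_k\le50/\lambda_n$, and*
$$
\|x_k-x^*\|\ge\frac{e^{-200k/\kappa}}{2\sqrt\kappa}\,\|x_0-x^*\|\qquad(k\le K),
$$
*with the same bound for $z_k$.*

*Proof.* Moving both means to $x^*$ changes the joint law by at most $1/M$ in total variation. After translation and scaling, we may thus take $x^*=0$, $A$ diagonal, and $x_0,z_0$ standard normal. We may also assume $n\ge CK^5\kappa^3$.

For $j\le3$, the moment $x_0^\top A^jx_0/n$ has mean $1/(j+1)+O(1/\kappa+1/n)$ and variance $O(1/n)$. The values $1/(j+1)$ correspond to $D=1/18$. Also, at least $n/\kappa$ eigenvalues lie in $[1/\kappa,2/\kappa]$. By Chebyshev's inequality, except with probability $O(\kappa/n)$,
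$$
\|x_0\|^2\le2n,\qquad D(x_0)\ge\frac1{20},\qquad\sum_{\lambda_i\le2/\kappa}x_{0,i}^2\ge\frac n{2\kappa}, \tag{4}
$$
and likewise for $z_0$.

Let the columns of $U$ be an orthonormal basis of the vectors $(p(\lambda_i))_{i\le n}$ with $\deg p\le K$. By Markov's inequality, $|p|\ge\|p\|_\infty/2$ at no fewer than $n/(8K^2)$ eigenvalues. Hence the rows of $U$ satisfy $\|U_i\|^2\le32K^2/n$, and $\sum_i\|U_i\|^4\le64K^3/n$. Each of the matrices
$$
U^\top\operatorname{diag}(x_{0,i}^2-1)U,\qquad U^\top\operatorname{diag}(z_{0,i}^2-1)U,\qquad U^\top\operatorname{diag}(x_{0,i}z_{0,i})U
$$
has expected squared Frobenius norm at most $2\sum_i\|U_i\|^4$.

Put $\varepsilon=e^{-200K/\kappa}/(2000K\kappa^{3/2})$. Except with probability $O(K^3/(n\varepsilon^2))$, all three matrices have norm at most $\varepsilon/2$. In that case, for all $p,\tilde p$ of degree at most $K$,
$$
|(p(A)x_0)^\top\tilde p(A)z_0|\le\varepsilon\,\|p(A)x_0\|\,\|\tilde p(A)z_0\| . \tag{5}
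$$

Assume (4) and (5), and suppose inductively that $t_i,s_i\le50$ for $i<k$. The coordinates with $\lambda\le2/\kappa$ give, for $i\le k$,
$$
\kappa\|g_i\|\ge\|x_i\|\ge e^{-200i/\kappa}\sqrt{n/(2\kappa)}. \tag{6}
$$
Let $i\le k<K$. By (5), $\|z_{i+1}\|\le2\|d_{i+1}\|\le2\|d_0\|\le6\sqrt n$. Optimality with respect to $t$ in (2) means that
$$
t_i=\max\{0,\ 1/\mu(x_i)-g_i^\top z_{i+1}/\|g_i\|^2\}.
$$
Thus $|t_i-1/\mu(x_i)|\le6\varepsilon\sqrt n/\|g_i\|\le1/(200K)$. Lemma 2.1 yields $D(x_k)\ge1/20-1/50>1/40$, and so $t_k\le41$. The same argument bounds $s_k$, which closes the induction. The error bound follows from (4) and (6). ∎

## 4 Stepsize analysis

We now scale $f$ so that $[\lambda_1,\lambda_n]=[c-1,c+1]$, where $c=1/r$ and $q=c-\sqrt{c^2-1}$. Write $\lambda=c-\xi$, so that $\xi=1$ corresponds to $\lambda_1$. We call $\sigma=c-1/t$ the *node* of the stepsize $t$. Then
$$
1-t\lambda=m(\xi,\sigma):=\frac{\xi-\sigma}{c-\sigma}.
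$$
Let $K=2N$ and $\delta=1/N$.

### 4.1 The target stepsizes

We use the potential of the arcsine law [11]:
$$
\frac2\pi\int_0^{\pi/2}\log|\xi^2-\sin^2\vartheta|\,d\vartheta=
\begin{cases}-\log4,&|\xi|\le1,\\ -\log4-2\log q,&\xi=c.\end{cases} \tag{7}
$$
Given $0<\vartheta_0<\vartheta_1<\pi/2$ and $\eta>0$, put $\vartheta(\tau)=\vartheta_0+\tau(\vartheta_1-\vartheta_0)$ and
$$
\bar\sigma_{2j}=\sin\vartheta(j\delta),\qquad\bar\sigma_{2j+1}=-\sin\vartheta(j\delta).
$$
Nodes $\sigma_0,\dots,\sigma_{k-1}$ are *admissible* if all $|\sigma_i-\bar\sigma_i|\le\eta$, or if all $|\sigma_i+\bar\sigma_i|\le\eta$. These nodes move outward from the centre of the spectrum. This order keeps the interior under control at every intermediate iteration.

**Lemma 4.1.** *Given $\hat q>q$, one can choose $\vartheta_0,\vartheta_1,\eta$, $\xi_0<1$ and $C$ so that the following holds for all large $N$. Admissible nodes lie in $(-\xi_0,\xi_0)$, and their polynomials satisfy*
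$$
\|P_k\|_\infty\le C\max\{P_k(\lambda_1),|P_k(\lambda_n)|\}\quad(k\le K),\qquad 0<P_K(\lambda_1)\le\hat q^{\,K}.
$$

*Proof.* By (7), we can choose $\vartheta_1<\pi/2$ so that
$$
\frac1{\vartheta_1}\int_0^{\vartheta_1}\log\frac{\cos^2\vartheta}{c^2-\sin^2\vartheta}\,d\vartheta<2\log\hat q. \tag{8}
$$
Fix $\xi_0\in(\sin\vartheta_1,1)$. For $|\xi|\le\xi_0$ and $0\le\nu<1-\xi_0^2$, define
$$
L_\nu(\xi,\vartheta)=\log\frac{|\xi^2-\sin^2\vartheta|+\nu}{\cos^2\vartheta}.
$$
This function has the sign of $2\sin^2\vartheta-(1+\xi^2-\nu)$. As $\vartheta$ increases, it is first negative and then positive. By (7), $L_0$ has integral zero over $[0,\pi/2]$, so its integral over $[0,\vartheta_1]$ is negative.

By monotone convergence and compactness of $[-\xi_0,\xi_0]$, a single $\nu>0$ satisfies
$$
\int_0^{\vartheta_1}L_\nu(\xi,\vartheta)\,d\vartheta<0\qquad(|\xi|\le\xi_0). \tag{9}
$$
Choose $\vartheta_0>0$ so small that the mean in (8) and the integral in (9) obey the same strict bounds over $[\vartheta_0,\vartheta_1]$. For large $N$, so do their Riemann sums, uniformly in $\xi$. The sign pattern then implies that every partial sum of the terms $L_\nu(\xi,\vartheta(j\delta))$, $j<N$, is nonpositive.

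For small $\eta$, admissible nodes lie in $(-\xi_0,\xi_0)$. Since $\nu>0$, uniform continuity also gives, for small $\eta$,
$$
\frac{|\xi-\sigma_{2j}|\,|\xi-\sigma_{2j+1}|}{(1-\sigma_{2j})(1-\sigma_{2j+1})}\le\exp L_\nu(\xi,\vartheta(j\delta)).
$$
Allowing for one unpaired factor, we get $|P_k(c-\xi)|\le2P_k(\lambda_1)/(1-\xi_0)$ for $|\xi|\le\xi_0$. On the two remaining intervals, $|P_k|$ increases towards the endpoint. This proves the first bound. After a further reduction of $\eta$, the Riemann sum for (8) gives the second. ∎

### 4.2 Two weakly coupled zig-zags

Fix an integer $J$. Under Assumption 1 and for large $N$, there are $A$-orthonormal eigenvectors $u_\pm,w_\pm,v_1,\dots,v_J$ with the following values of $\xi$, up to errors of at most $\delta^2$:
$$
u_+,w_+:\ 1,\qquad u_-,w_-:\ -1,\qquad v_i:\ 1-i\delta .
$$
Consider pairs of the form
$$
x=X\Big(\frac{u_++\sqrt\delta\sum_i\phi_iv_i}{\sqrt{1+\delta\|\phi\|^2}}\pm e^{-\alpha}u_-\Big),\qquad
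z=Z\Big(\frac{w_++\sqrt\delta\sum_i\psi_iv_i}{\sqrt{1+\delta\|\psi\|^2}}\pm e^{-\beta}w_-\Big), \tag{10}
$$
with $X,Z>0$. The two signs will play no role. The *state* of the pair is $S=(\alpha,\beta,\ell,\phi,\psi)\in\mathbb R^{3+2J}$, where $\ell=\log(X/Z)$. The two points interact only through the $v_i$, and we measure this by $F=-\phi^\top\psi$.

Define $\chi(\alpha)=\log m(1,\tanh\alpha)$ and
$$
H(\alpha)=\tfrac12(\chi(-\alpha)-\chi(\alpha)),\qquad
R(\alpha)=\chi(\alpha)+\chi(-\alpha)=-\log\big(1+(c^2-1)\cosh^2\alpha\big).
$$
For $\alpha>0$ we have $H(\alpha)>0$ and $R'(\alpha)<0$.

**Lemma 4.2.** *Let $x^*=0$, and let $S$ range over a fixed closed ball. For large $N$, the Twin step has nodes $\tanh\alpha+O(\delta)$ and $\tanh\beta+O(\delta)$, and it preserves the form (10). The new state $\Phi(S)$, marked by primes, satisfies*
$$
\begin{aligned}
\alpha'&=-\alpha-\delta Fe^{-\ell'}+O(\delta^2),&\qquad
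\phi_i'&=\phi_i\Big(1-\frac{i\delta}{1-\tanh\alpha}\Big)+O(\delta^2),\\
\beta'&=-\beta-\delta Fe^{\ell'}+O(\delta^2),&
\psi_i'&=\psi_i\Big(1-\frac{i\delta}{1-\tanh\beta}\Big)+O(\delta^2),\\
\ell'&=\ell+\chi(\alpha)-\chi(\beta)+O(\delta).
\end{aligned}
$$
*Moreover, $\Phi\circ\Phi$ is $O(\delta)$-close in $C^1$ to the shear*
$$
S\mapsto(\alpha,\ \beta,\ \ell+R(\alpha)-R(\beta),\ \phi,\ \psi). \tag{11}
$$
*The constants depend only on $c$, $J$ and the ball.*

*Proof.* Write (3) as
$$
X^{-2}\langle x'-z',x\rangle_A=0,\qquad Z^{-2}\langle z'-x',z\rangle_A=0. \tag{12}
$$
The coefficients of this linear system for $(t,s)$ are smooth functions of $S$, $\delta$ and the $J+4$ eigenvalues. At $\delta=0$, with the eigenvalues at their limits, the system is diagonal and nonsingular. Its first equation is $m(1,\sigma)+e^{-2\alpha}m(-1,\sigma)=0$, which gives $\sigma=\tanh\alpha$. The second gives the node $\tilde\sigma=\tanh\beta$.

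For large $N$, the system therefore has a uniformly bounded inverse and a positive solution, which is the Twin step. Let $\xi_\pm$ and $\xi_i$ belong to $u_\pm$ and $v_i$. The new point $x'$ has the form (10), with
$$
\frac{X'^2}{X^2}=\frac{m(\xi_+,\sigma)^2+\delta\sum_i\phi_i^2m(\xi_i,\sigma)^2}{1+\delta\|\phi\|^2},\qquad
\phi_i'=\phi_i\frac{m(\xi_i,\sigma)}{m(\xi_+,\sigma)},
$$
and $X'e^{-\alpha'}=-Xe^{-\alpha}m(\xi_-,\sigma)$. The formulas for $z'$ are analogous.

The new state is thus smooth in $S$, $\delta$ and the eigenvalues. The last two are within $O(\delta)$ of their limits. Hence $\Phi$ is $O(\delta)$-close in $C^1$ to
$$
S\mapsto(-\alpha,\ -\beta,\ \ell+\chi(\alpha)-\chi(\beta),\ \phi,\ \psi).
$$
Applying this twice, on a larger ball, proves the assertion about (11).

The same formulas give the stated expansion of $\phi_i'$, together with
$$
X'=Xm(1,\sigma)(1+O(\delta^2)),\qquad
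e^{-\alpha'}=-e^{-\alpha}\frac{m(-1,\sigma)}{m(1,\sigma)}+O(\delta^2).
$$
The errors have order $\delta^2$ because each $v_i$ has squared weight $O(\delta)$ and $\xi_i=1+O(\delta)$. For the same reason, the first equation in (12) reads
$$
m(1,\sigma)+e^{-2\alpha}m(-1,\sigma)=-\delta Fe^{-\ell}m(1,\tilde\sigma)+O(\delta^2).
$$
Division by $m(1,\sigma)$ yields $1-e^{-\alpha-\alpha'}=-\delta Fe^{-\ell'}+O(\delta^2)$, which gives the formula for $\alpha'$. Exchanging the two points gives those for $\beta'$ and $\psi'$. ∎

We want the zig-zags to be in opposite phase, that is, $\beta\approx-\alpha$. Introduce
$$
y=\ell-H(\alpha),\qquad \zeta=-(\alpha+\beta)/\sqrt\delta .
$$

**Corollary 4.3.** *If in addition $|\zeta|\le1$, two Twin steps give*
$$
\begin{aligned}
\alpha''&=\alpha+2\delta Fe^{-y}\sinh H(\alpha)+O(\delta^{3/2}),\\
(\phi_i'',\psi_i'')&=(\phi_i,\psi_i)\exp(-2i\delta\cosh^2\alpha)+O(\delta^{3/2}),
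\end{aligned} \tag{13}
$$
*and*
$$
\begin{aligned}
y''&=y-\sqrt\delta\,R'(\alpha)\,\zeta+O(\delta),\\
\zeta''&=\zeta+4\sqrt\delta\,F\sinh H(\alpha)\,\sinh y+O(\delta).
\end{aligned} \tag{14}
$$

*Proof.* One step changes $F$ by $O(\delta)$. Lemma 4.2 therefore gives
$$
\alpha''-\alpha=\delta F(e^{-\ell'}-e^{-\ell''})+O(\delta^2),\qquad
\beta''-\beta=\delta F(e^{\ell'}-e^{\ell''})+O(\delta^2).
$$
Here $\ell'=y-H(\alpha)+O(\sqrt\delta)$ and $\ell''=y+H(\alpha)+O(\sqrt\delta)$. Substitution gives $\alpha''$ and $\zeta''$.

Since $R$ is even, $\ell''=\ell+R(\alpha)-R(\alpha+\sqrt\delta\,\zeta)+O(\delta)$, which gives $y''$. The remaining formula follows from $(1-\tanh\alpha)^{-1}+(1+\tanh\alpha)^{-1}=2\cosh^2\alpha$. ∎

A positive $F$ thus moves the nodes outward. It also makes (14) a saddle, so the ratio of the two starting points has to be tuned.

## 5 Selection of the starting points

### 5.1 A reference orbit

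Fix $\hat q>q$ and the constants of Lemma 4.1. To control the saddle we use a discrete form of Ważewski's shooting argument [13].

**Lemma 5.1.** *There are an integer $J$ and a ball of states, depending only on $\kappa$ and $\hat q$, with the following property. Under Assumption 1 and for all large $N$, some orbit $\bar S_k=\Phi^k(\bar S_0)$, $k\le K$, stays in this ball. Its two nodes at each step $k<K$ are within $\eta/2+O(\sqrt\delta)$ of $\bar\sigma_k$ and $-\bar\sigma_k$, respectively.*

*Proof.* *Choice of the coupling.* For $0\le\tau\le1$, let
$$
a(\tau)=\operatorname{artanh}\sin\vartheta(\tau),\qquad T(\tau)=4\int_0^\tau\cosh^2a(\tau')\,d\tau' .
$$
Define $G$ by $G(T(\tau))=\dot a(\tau)/(2\sinh H(a(\tau)))$, and extend it by constants outside $[0,T(1)]$. Since $0<\vartheta_0<\vartheta_1<\pi/2$, the function $G$ is Lipschitz and has a positive minimum. By construction,
$$
\dot a=2G(T)\sinh H(a),\qquad \dot T=4\cosh^2a. \tag{15}
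$$

Let $0<\varepsilon<\min\{1,\tfrac12\min G\}$; we fix it below. Apply the Weierstrass theorem to $e^\theta G(\theta)$ as a function of $e^{-\theta}$. This gives $J$ and $\omega_1,\dots,\omega_J$ such that
$$
\Big|\sum_{i=1}^J\omega_ie^{-i\theta}-G(\theta)\Big|\le\varepsilon\qquad(0\le\theta\le T(1)+1). \tag{16}
$$
Start from $\alpha=-\beta=a(0)$, $\phi_i=1$ and $\psi_i=-\omega_i$, leaving $y_0\in[-\varepsilon,\varepsilon]$ free. In the rest of the proof, the index $j\le N$ counts double steps. Put
$$
T_j=4\delta\sum_{l<j}\cosh^2\alpha_l,\qquad E_j=|\alpha_j-a(j\delta)|+|T_j-T(j\delta)|,
$$
and let $\mathcal Q$ be the square $|y|+|\zeta|\le\varepsilon$.

*The slow variables.* Consider an initial stretch of the orbit on which
$$
(y_j,\zeta_j)\in\mathcal Q,\qquad E_j\le1,\qquad|\phi_{i,j}|\le2,\qquad|\psi_{i,j}|\le|\omega_i|+1 .
$$
These states lie in a ball independent of $N$. On this stretch, and one double step beyond it, (13) gives
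$$
(\phi_{i,j},\psi_{i,j})=(1,-\omega_i)\,e^{-iT_j/2}+O(\sqrt\delta).
$$
On the stretch, (16) therefore implies $|F_j-G(T_j)|\le\varepsilon+O(\sqrt\delta)$. Comparing (13) with (15), and using $|y_j|\le\varepsilon$, we obtain
$$
E_{j+1}\le(1+C_0\delta)E_j+C_0\varepsilon\delta+O(\delta^{3/2}).
$$
The constant $C_0$ involves only $G$, $H$ and $a$, so it is independent of $\varepsilon$ and $J$. Since $E_0=0$, it follows that $E_{j+1}\le e^{C_0}\varepsilon+O(\sqrt\delta)$.

Now fix $\varepsilon$ so that $2e^{C_0}\varepsilon\le\min\{1,\eta/2,a(0)/2\}$, and then take $N$ large. By induction, the bounds on $E_j,\phi,\psi$ persist as long as $(y_j,\zeta_j)$ stays in $\mathcal Q$. Throughout that time,
$$
|\alpha_j-a(j\delta)|\le\eta/2,\qquad\alpha_j\ge a(0)/2,\qquad F_j\ge\tfrac14\min G. \tag{17}
$$

*The saddle.* By (17), while the orbit is in $\mathcal Q$, equation (14) has the form
$$
y_{j+1}=y_j+\sqrt\delta\,\Lambda_j\zeta_j+O(\delta),\qquad
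\zeta_{j+1}=\zeta_j+\sqrt\delta\,\Gamma_jy_j+O(\delta).
$$
The coefficients $\Lambda_j,\Gamma_j$ are bounded above, and bounded below by some $c_0>0$, independently of $N$. With $U=y+\zeta$ and $V=y-\zeta$, the square is given by $|U|,|V|\le\varepsilon$.

On the side $U=\varepsilon$ we have $y,\zeta\ge0$. Hence
$$
U_{j+1}\ge\varepsilon+c_0\varepsilon\sqrt\delta-O(\delta)>\varepsilon .
$$
Likewise, $U_j=-\varepsilon$ implies $U_{j+1}<-\varepsilon$.

On the side $V=\varepsilon$ we have $y\ge0\ge\zeta$, so $\Lambda_j\zeta-\Gamma_jy\le-c_0\varepsilon$. For large $N$, $V$ therefore decreases at all points of $\mathcal Q$ within $O(\sqrt\delta)$ of this side. A double step has length $O(\sqrt\delta)$, and the opposite side is symmetric. Thus $|V_{j+1}|\le\varepsilon$ whenever the orbit has stayed in $\mathcal Q$ up to index $j$.

We construct nested closed intervals $I_j$ of values of $y_0$. On $I_j$ the orbit stays in $\mathcal Q$ up to index $j$, and $U_j$ equals $-\varepsilon$ at the left end and $\varepsilon$ at the right end. Since $\zeta_0=0$, we can take $I_0=[-\varepsilon,\varepsilon]$.

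The function $U_{j+1}$ is continuous on $I_j$, below $-\varepsilon$ at the left end, and above $\varepsilon$ at the right end. Let $I_{j+1}$ end at the first point where $U_{j+1}=\varepsilon$, and begin at the last earlier point where $U_{j+1}=-\varepsilon$. This interval has the required properties.

Any $y_0\in I_N$ gives an orbit that satisfies (17) and $\alpha_j+\beta_j=O(\sqrt\delta)$ throughout. The claim about its nodes follows from Lemma 4.2, because $\tanh$ is 1-Lipschitz. ∎

### 5.2 Arbitrary right-hand sides

The reference orbit involves only $J+4$ eigenvectors. We now show that it still determines the stepsizes when the error has components along all the others.

**Theorem 5.2.** *Let $\kappa>1$ and $\bar q>q$. There are constants $C$ and $K_0$, depending only on $\kappa$ and $\bar q$, with the following property. Let $K\ge K_0$ be even, and let $A$ have condition number $\kappa$ and satisfy Assumption 1. Then there are points $x_0,z_0$ of norm at most $e^{C\sqrt K}$ such that, for every $b$ with $\|x^*\|\le1$, the undamped Twin method satisfies:*

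1. *$1/\lambda_n<t_k,s_k<1/\lambda_1$ and $|\gamma_k|\le C/K$ for all $k<K$;*
2. *$\|P_K\|_\infty\le\bar q^{\,K}$ and $\|Q_K\|_\infty\le\bar q^{\,K}$;*
3. *$\|x_K-x^*\|\le\bar q^{\,K}$ and $\|z_K-x^*\|\le\bar q^{\,K}$.*

*Proof.* Choose $\hat q\in(q,\bar q)$ and take the orbit of Lemma 5.1. Let $(x_0,z_0)$ be the pair (10) with state $\bar S_0$ and $X=M=e^{C_1\sqrt N}$. We fix $C_1\ge1$ below. The implied constants in this proof do not depend on $C_1$, $N$, $n$ or $b$.

Let $P_k,Q_k$ be the polynomials of the actual run. Then
$$
x_k-x^*=P_k(A)x_0-P_k(A)x^*,\qquad z_k-x^*=Q_k(A)z_0-Q_k(A)x^*. \tag{18}
$$
While the nodes are admissible, the pair $(P_k(A)x_0,Q_k(A)z_0)$ has the form (10). Denote its state by $S_k$ and its scales by $X_k,Z_k$. We prove by induction that the first $k$ nodes of both sequences are admissible and that $\|S_i-\bar S_i\|\le\delta$ for $i\le k$.

Assume this for some $k\le K$. The state $S_k$ is bounded, so the coefficients of $P_k(A)x_0$ along $u_+$ and $u_-$ are comparable to $X_k$ in modulus. Those of $x_0$ are comparable to $M$. The nodes stay away from $\pm1$. Hence replacing the eigenvalues of $u_\pm$ by $\lambda_1,\lambda_n$ changes each of the at most $2N$ factors of $P_k$ by a relative amount $O(\delta^2)$. With Lemma 4.1, this gives
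$$
\|P_k\|_\infty\asymp P_k(\lambda_1)\asymp|P_k(\lambda_n)|\asymp X_k/M. \tag{19}
$$
The same holds for $Q_k$ and $Z_k$, and $Z_k\asymp X_k$.

The terms containing $x^*$ in (18) thus have norm $O(X_k/M)$. They change the coefficients of (12) by $O(1/M)$. That system has a bounded inverse, so the nodes and the next state also change by $O(1/M)$. For $k<K$, Lemma 5.1 now shows that the new nodes are admissible, and
$$
S_{k+1}=\Phi(S_k)+O(1/M). \tag{20}
$$

To propagate this error, use the norm $\|S\|_*=\|(\alpha,\beta,\sqrt\delta\,\ell,\phi,\psi)\|$. In it, the derivative of the shear (11) has norm $1+O(\sqrt\delta)$, and a matrix with entries $O(\delta)$ has norm $O(\sqrt\delta)$. By Lemma 4.2, $\Phi\circ\Phi$ therefore has Lipschitz constant $1+O(\sqrt\delta)$ on a fixed ball.

There are at most $N$ double steps, followed by at most one single step. Also $\|S\|\le\sqrt N\|S\|_*$. Thus (20) yields
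$$
\|S_{k+1}-\bar S_{k+1}\|\le C_2N^{3/2}e^{C_2\sqrt N}/M
$$
for a constant $C_2$. With $C_1=C_2+1$, this is at most $\delta$ for large $N$. The induction is complete.

All nodes lie in $(-1,1)$, which gives the stepsize bounds. By (10) and (18), $g_k^\top h_k=O(\delta+1/M)X_kZ_k$, while $\|g_k\|\asymp X_k$ and $\|h_k\|\asymp Z_k$. This proves item 1.

By (19) and Lemma 4.1, $\|P_K\|_\infty$ and $\|Q_K\|_\infty$ are $O(\hat q^{\,K})$. The initial errors are $O(M)$, so the final errors are $O(e^{C_1\sqrt N}\hat q^{\,K})$. Since $\hat q<\bar q$, items 2 and 3 follow for large $K$. ∎

*Remark 5.1.* By Corollary 3.2, the theorem fails for every $\bar q<q$. The proof also allows two different vectors of norm at most one in place of $x^*$ in (18). The accelerated behaviour therefore persists on a ball of starting pairs whose radius does not depend on $n$.

### 5.3 The choice of $z_0$ for a given $x_0$

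In [4], the point $x_0$ is given. Suppose that $z_0$ may depend on $b$ and be arbitrarily large, and that only the first sequence matters. Then the Twin rule imposes no restriction on the stepsizes. This result is in the spirit of the theorem of Greenbaum, Pták and Strakoš on GMRES [6].

**Proposition 5.3.** *Let $g_0,Ag_0,\dots,A^{2K}g_0$ be linearly independent, and let $t_0,\dots,t_{K-1}>0$ be arbitrary. There is a $z_0$ for which (2) produces exactly these stepsizes for $x_k$, with $\gamma_k=0$ for all $k<K$. In particular, $x_K$ can be made equal to the $K$th conjugate gradient iterate.*

*Proof.* Translate so that $x^*=0$, and define $x_k,g_k$ by the prescribed stepsizes. Let $\mathcal V=\operatorname{span}\{g_0,\dots,A^{2K-1}g_0\}$. Take a nonzero $w=p(A)g_0$ orthogonal to $\mathcal V$, with $\deg p=2K$.

The vector $w$ is not an eigenvector, since $Aw=\lambda w$ would give $\|w\|^2=p(\lambda)w^\top g_0=0$. By Lemma 2.1, the minimal error iterates $w_k$ from $w$ never vanish. Let $\bar s\in\mathbb R^K$ collect their stepsizes.

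For $s$ near $\bar s$, the vectors $Q_k(A)g_k$ and $AQ_k(A)g_k$, $k<K$, arise from $g_0$ through polynomials of exact degrees $0,\dots,2K-1$. They form a basis of $\mathcal V$. Hence there is a unique $v(s)\in\mathcal V$, smooth in $s$, with
$$
v(s)^\top Q_k(A)g_k=x_{k+1}^\top g_k,\qquad v(s)^\top AQ_k(A)g_k=0\qquad(k<K).
$$
Put $z_k=Q_k(A)(v(s)+w/\varepsilon)$. Then $g_k^\top h_k=0$ and $g_k^\top d_{k+1}=0$.

It remains to solve $\varepsilon^2h_k^\top(z_{k+1}-x_{k+1})=0$ for $k<K$. These equations extend smoothly to $\varepsilon=0$, where $\bar s$ solves them. Their Jacobian in $s$ is triangular there, with diagonal entries $-\|Aw_k\|^2$. The implicit function theorem gives a positive solution for small $\varepsilon>0$. The gradients are nonzero and orthogonal, so by (3) these are the Twin steps.

For the last claim, take the $1/t_k$ to be the roots of the conjugate gradient residual polynomial, which are positive. ∎

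By Proposition 2.2, the contraction factors of the mutual distance are nondecreasing along these orbits. Theorem 5.2 uses a nonzero cosine to accelerate both sequences.

## 6 Conclusions

For Hessians satisfying Assumption 1, the best average rate that starting points can guarantee for the Twin method tends to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ as the even horizon $K$ grows. It is approached without damping and with gradients that stay almost orthogonal. For large $\kappa$, a single exact line search cannot do this from points of subexponential size. Cooperation between two sequences can thus reduce the number of iterations per digit from order $\kappa$ to order $\sqrt\kappa$.

The construction needs the horizon and some eigenvectors in advance, and we have not estimated $K_0$. The factor $e^{C\sqrt K}$ comes from the saddle in (14). We do not know whether starting points of polynomial size suffice, or whether a similar coupling can be prepared with a few gradient evaluations.
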